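\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Partial Least Squares versus fixed polynomials\\ Sharp lower bounds for the empirical risk under Gaussian noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical risk of Partial Least Squares (PLS) is usually bounded by replacing its random residual polynomial with a fixed one. We determine how much this can lose, for a fixed design and i.i.d.\ Gaussian noise. Let $R_K$ be the smallest expected residual sum of squares of a non-random polynomial filter of degree $K$. For every design, signal and noise level, the expected residual sum of squares of PLS with $k$ components lies between $R_k/(k+1)$ and $R_k$. It is also at least $cR_K/(2k-K+1)$ for all $k\le K\le 2k$, where $c>0$ is universal. Examples show that the factor $2k-K+1$ is necessary for every $k$ and $K$. Thus, up to a constant, $k$ components never fit better on average than a fixed polynomial of degree $2k$, and no smaller multiple of $k$ has this property. The bounds carry over to the prediction error, up to an additive term of the order of the noise variance.
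\end{abstract}

\begin{center}
{\bf\small Keywords}\\[2pt]
Partial Least Squares, orthogonal polynomials, empirical risk, prediction error, lower bounds, conjugate gradient.
\end{center}

\section{Introduction}

Partial Least Squares (PLS) regresses a response on a few latent variables that are built from the response itself. It is a standard tool for collinear data in chemometrics and genomics. With $k$ components, it is least squares over a Krylov subspace (Helland, 1990), and so a form of the conjugate gradient method (Phatak and de Hoog, 2002). Its residual is a polynomial of degree $k$ in the Gram matrix, applied to the response. This polynomial is random, which is the main obstacle to a statistical analysis.

Blaz\`ere et al.\ (2014a) gave an explicit formula for this polynomial. They bounded the expected empirical risk by comparison with a Chebyshev polynomial, and the prediction error by comparison with a noise free polynomial. A sequel (Blaz\`ere et al., 2014b) expresses the empirical risk exactly, and proposes to approximate the random weights of the formula by ratios of expectations. Fixed polynomials also underlie the upper bounds of del Val et al.\ (2023). Upper bounds on the prediction error are given by Cook and Forzani (2019) and Castelli et al.\ (2024), under conditions on the signal and the Krylov basis.

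Less is known in the other direction. Greenbaum (1979) showed that the minimax bound on the spectrum is attained, but by a worst-case response. The lower bounds of Derezi\'nski et al.\ (2026) apply to all matrix-vector algorithms, but concern the worst matrix in a class. Pedregosa and Scieur (2020) identified the best non-adaptive method for a random quadratic problem, and found it numerically close to conjugate gradient on Marchenko--Pastur spectra. For sample covariance matrices, the conjugate gradient error is indeed asymptotically deterministic (Deift and Trogdon, 2021; Paquette and Trogdon, 2023). On a given arbitrary design, we know of no lower bound beyond an elementary one, which may lose the square of the sample size.

In this work we find how far bounds obtained from fixed polynomials can be improved. The design is fixed and arbitrary, the signal is arbitrary, and the noise is i.i.d.\ Gaussian. Write $\hat R_k$ for the residual sum of squares of PLS, and $R_K$ for the smallest expected residual sum of squares of a fixed polynomial of degree $K$. We prove that
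\[
\max\Big\{\frac{R_k}{k+1},\ c\,R_{2k}\Big\}\ \le\ \E\hat R_k\ \le\ R_k ,
\]
with a universal constant $c>0$. More precisely, for $k\le K\le2k$, the largest possible value of $R_K/\E\hat R_k$ is of exact order $2k-K+1$.

Section \ref{s:frame} sets the framework and Section \ref{s:fixed} introduces the best fixed polynomial. The lower bounds and the matching examples are in Section \ref{s:main}. Section \ref{s:cons} applies them to the number of components, the prediction error and conjugate gradient. The proofs follow the conclusion, in Section \ref{s:proof}.

\section{The framework}\label{s:frame}

\subsection{Notation}
We write $\Pol_k$ for the real polynomials of degree at most $k$, and $\Pol_{k,1}$ for those that equal $1$ at $0$. The variables $g,g_1,g_2,\dots$ are independent and standard Gaussian. For a set $J$ of indices we put $x_J=\prod_{j\in J}x_j$, and $V_J$ is the Vandermonde determinant of $(\lambda_j)_{j\in J}$.

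\subsection{The regression model}
We observe
\begin{equation}\label{model}
Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\quad\sigma>0,
\end{equation}
where the matrix $X$ is not random and has $n$ rows. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $XX^T$, with orthonormal eigenvectors $u_i$. Repeated eigenvalues are allowed. Positivity is no restriction. If $X$ has rank $r<n$, all statements hold with $n$ replaced by $r$ and $Y$ by its projection on the column space, which leaves the estimator unchanged. Set
\[
p_i=u_i^TX\beta^*,\qquad \hat p_i=u_i^TY,\qquad w_i=\hat p_i^2,\qquad v_i=\E w_i=p_i^2+\sigma^2 .
\]
The variables $\hat p_i$ are independent.

\subsection{The PLS method}
The estimator $\hat\beta_k$ minimizes $\|Y-X\beta\|$ over the span of the vectors $(X^TX)^jX^TY$, $0\le j<k$. Hence $Y-X\hat\beta_k=\hat Q_k(XX^T)Y$, where $\hat Q_k$ attains the minimum in
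\begin{equation}\label{Rhat}
\hat R_k:=\|Y-X\hat\beta_k\|^2=\min_{Q\in\Pol_{k,1}}\sum_{i=1}^n w_iQ(\lambda_i)^2 .
\end{equation}
The empirical risk is $\hat R_k/n$. If there are at most $k$ distinct eigenvalues, it is zero. Otherwise, almost surely, $\hat Q_k$ is the orthogonal polynomial of degree $k$ for the measure $\sum_i\lambda_iw_i\delta_{\lambda_i}$, and so has $k$ simple positive roots. In that case Theorem 4.1 of Blaz\`ere et al.\ (2014a), in the form of Theorem 3.4 of the sequel, states that
\begin{equation}\label{bary}
\hat Q_k(x)=\frac{\sum_{|J|=k}w_J\lambda_J^2V_J^2\prod_{j\in J}(1-x/\lambda_j)}{\sum_{|J|=k}w_J\lambda_J^2V_J^2}.
\end{equation}

\section{Fixed polynomials as a benchmark for PLS}\label{s:fixed}

\subsection{The best fixed polynomial}
A non-random $Q\in\Pol_{K,1}$ defines the linear fit $Y-Q(XX^T)Y$. The smallest expected residual sum of squares of such a fit is
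\begin{equation}\label{R}
R_K:=\min_{Q\in\Pol_{K,1}}\sum_{i=1}^n v_iQ(\lambda_i)^2 .
\end{equation}
Clearly $\E\hat R_k\le R_k$, and this is the best bound that a fixed polynomial of degree $k$ can give. The Chebyshev polynomial gives in turn
\[
R_k\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\big(\|X\beta^*\|^2+n\sigma^2\big),\qquad\kappa=\lambda_1/\lambda_n .
\]
This is Proposition 5.1 of Blaz\`ere et al.\ (2014a), where the factor $4$ is omitted.

There is a second reading of $R_k$. Writing a squared distance as a ratio of Gram determinants, and using the Cauchy--Binet formula, we get
\[
\hat R_k=\frac{\sum_{|J|=k+1}w_JV_J^2}{\sum_{|J|=k}w_J\lambda_J^2V_J^2}
\]
when there are more than $k$ distinct eigenvalues. The same formula with $v$ in place of $w$ gives $R_k$. Since $\E w_J=v_J$, we are comparing the expectation of a ratio with the ratio of the expectations.

\subsection{An exactly solvable case}
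For distinct eigenvalues, let $l_i=\prod_{j\ne i}(1-\lambda_i/\lambda_j)^{-1}$ be the Lagrange coefficients at $0$. The first identity below is classical (Liesen and Tich\'y, 2004).

\begin{prop}\label{p:last}
If the $n$ eigenvalues are distinct, then
\[
\hat R_{n-1}=\Big(\sum_il_i^2/w_i\Big)^{-1},\qquad R_{n-1}=\Big(\sum_il_i^2/v_i\Big)^{-1}.
\]
If moreover $\beta^*=0$, then $\hat R_{n-1}$ has the law of $\sigma^2g^2/(\sum_i|l_i|)^2$.
\end{prop}

\begin{proof}
The vectors $(Q(\lambda_i))_i$, $Q\in\Pol_{n-1,1}$, fill the hyperplane $\sum_il_iq_i=1$. The two identities follow from the Cauchy--Schwarz inequality. For the law, $\E e^{-s/(2g^2)}=e^{-\sqrt s}$ gives L\'evy's stability property
\begin{equation}\label{levy}
\sum_i\frac{\tau_i}{g_i^2}\ \overset{d}{=}\ \frac{(\sum_i\sqrt{\tau_i})^2}{g^2}\qquad(\tau_i\ge0).\qedhere
\end{equation}
\end{proof}

With pure noise, the ratio $R_{n-1}/\E\hat R_{n-1}$ is therefore $(\sum|l_i|)^2/\sum l_i^2$. It can be large because some $\hat p_i$ is close to zero by chance. PLS then lets its polynomial be large at $\lambda_i$, at little cost. A fixed polynomial cannot know where this will happen.

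\section{Lower bounds for the empirical risk}\label{s:main}

\subsection{Main results}
The elementary bound $\hat R_k\ge R_k\min_i(w_i/v_i)$ loses a factor of order $n^2$ when $\beta^*=0$. Our first result shows that the true loss does not depend on $n$.

\begin{theorem}\label{t:same}
In model \eqref{model}, for every $k\ge0$ and every concave nondecreasing $\psi:[0,\infty)\to\mathbb R$,
\[
\E\,\psi(\hat R_k)\ \ge\ \E\,\psi\Big(\frac{R_k\,g^2}{k+1}\Big).
\]
In particular $R_k/(k+1)\le\E\hat R_k\le R_k$, and $\Prob\big(\hat R_k<tR_k/(k+1)\big)\le\sqrt{et}$ for $t>0$.
\end{theorem}

Our main result says that the factor $k+1$ melts away, one unit at a time, as the fixed polynomial is given more degrees.

\begin{theorem}\label{t:double}
There are universal constants $C\ge1\ge c>0$ with the following property. In model \eqref{model}, for all integers $0\le k\le K\le2k$ and all $t>0$,
\[
\Prob\Big(\hat R_k<\frac{t\,R_K}{2k-K+1}\Big)\le Ct^{1/4},
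\qquad
\E\hat R_k\ge\frac{c\,R_K}{2k-K+1}.
\]
In particular $cR_{2k}\le\E\hat R_k\le R_k$.
\end{theorem}

The proof repairs $\hat Q_k$. We multiply it by a second polynomial of degree at most $K-k$, built from its own roots, which suppresses most of its accidental peaks. We then average the product over the noise. The resulting constant $c$ is very small, and we have not tried to optimize it.

\subsection{Optimality}

\begin{theorem}\label{t:sharp}
Let $1\le k\le K\le2k$, $\sigma>0$ and $\eta>0$.
\begin{enumerate}
\item[(i)] There is a design with $n=K+1$ such that, for $\beta^*=0$,
\[
0<\E\hat R_k\le(1+\eta)\frac{R_K}{2k-K+1}.
\]
\item[(ii)] If $K<2k$, there are a design with $n=K+1$ and a vector $\beta^*$ such that
\[
\E\|X\beta^*-X\hat\beta_k\|^2\le\frac{1+\eta}{2k-K}\ \min_{Q\in\Pol_{K,1}}\E\big\|X\beta^*-\big(Y-Q(XX^T)Y\big)\big\|^2 .
\]
\end{enumerate}
\end{theorem}

So the constant $k+1$ in Theorem \ref{t:same} is exact, and Theorem \ref{t:double} is optimal up to $c$ for each pair $(k,K)$. For $K=\lfloor sk\rfloor$ with $1\le s<2$, PLS can beat every fixed polynomial of degree $K$ by a factor of order $k$. By (ii), this also happens in prediction.

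The designs of Theorem \ref{t:sharp} are very ill-conditioned. When $K-k$ is large some ill-conditioning is unavoidable, since multiplying by a Chebyshev polynomial gives $R_K\le R_k/(k+1)$ as soon as $K-k$ is a large multiple of $\sqrt\kappa\log(k+1)$.

\subsection{Unequal variances}
Unlike Theorem \ref{t:same}, Theorem \ref{t:double} needs the noise level not to fall too fast as the eigenvalue grows.

\begin{prop}\label{p:var}
Let the $\hat p_i$ be independent with laws $\mathcal N(p_i,\sigma_i^2)$, $\sigma_i>0$. Define $\hat R_k$ and $R_K$ by \eqref{Rhat} and \eqref{R}, with $v_i=p_i^2+\sigma_i^2$. Then Theorem \ref{t:same} still holds. Theorem \ref{t:double} still holds provided that
\begin{equation}\label{mono}
\lambda_i\sigma_i\ge\lambda_j\sigma_j\quad\text{whenever }\lambda_i\ge\lambda_j .
\end{equation}
If the variances are unrestricted, then $R_K/\E\hat R_k$ can be arbitrarily close to $k+1$ for every $K\ge k$, however large.
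\end{prop}

\section{Consequences of the lower bounds}\label{s:cons}

\subsection{Number of components}
For $\tau>0$, let $\hat k(\tau)=\min\{k:\hat R_k\le\tau\}$ be the number of components chosen by the discrepancy principle. Its deterministic counterpart is $\bar k(\tau)=\min\{k:R_k\le\tau\}$.

\begin{cor}\label{c:stop}
In model \eqref{model}, for $0<\delta<1/2$, with probability at least $1-2\delta$,
\[
\tfrac12\,\bar k\big((C/\delta)^4\tau\big)\ \le\ \hat k(\tau)\ \le\ \bar k(\delta\tau).
\]
\end{cor}

\subsection{Prediction error}
Let $\mathcal E_k=\E\|X\beta^*-X\hat\beta_k\|^2$, so that the mean prediction error is $\mathcal E_k/n$. The oracle $\beta_k$ of Blaz\`ere et al.\ (2014a) is PLS applied to the noise free response $X\beta^*$. Its squared error is $B_k=\min_{Q\in\Pol_{k,1}}\sum_ip_i^2Q(\lambda_i)^2$.

\begin{cor}\label{c:pred}
In model \eqref{model}, for $k\le K\le2k$,
\[
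\frac{c\,R_K}{2(2k-K+1)}-n\sigma^2\ \le\ \mathcal E_k\ \le\ 2R_k+2n\sigma^2 .
\]
If $|p_i|\ge\sigma$ for all $i$, then
\[
\frac c{35}\big(B_{2k}+n\sigma^2\big)\ \le\ \mathcal E_k\ \le\ 4B_k+2n\sigma^2 .
\]
\end{cor}

Theorem 5.3 of Blaz\`ere et al.\ (2014a) assumes that $\sigma^2=O(1/n)$ and that $\min_ip_i^2$ is bounded away from zero. For large $n$ this implies $|p_i|\ge\sigma$. The corollary shows that, in expectation, their remainder term with weights as large as $\kappa^{2k}$ is not needed. It also shows that in their regime PLS improves on the raw response $Y$ by at most a constant factor.

When the noise is uniformly small, doubling is unnecessary. Indeed, if $|\hat p_i-p_i|\le|p_i|/2$ for all $i$, then \eqref{Rhat} gives $B_k/4\le\hat R_k\le9B_k/4$. The point of Theorems \ref{t:same} and \ref{t:double} is that they need no such condition.

\subsection{Conjugate gradient}
Let $A$ be any symmetric positive definite matrix. Let $x_k$ be the $k$th conjugate gradient iterate for $Ax=y$, started at $0$, in exact arithmetic, with $y\sim\mathcal N(0,I)$. Its squared energy error is \eqref{Rhat} with $p_i=0$ and $\sigma_i^2=1/\lambda_i$. Condition \eqref{mono} holds, so
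\[
c\min_{Q\in\Pol_{2k,1}}\operatorname{tr}\big(A^{-1}Q(A)^2\big)\ \le\ \E\|x_k-x\|_A^2\ \le\ \min_{Q\in\Pol_{k,1}}\operatorname{tr}\big(A^{-1}Q(A)^2\big).
\]
On every such matrix, a non-adaptive method tuned to the spectrum matches conjugate gradient, up to a constant in the error, with twice as many steps.

\section{Conclusion}
Under Gaussian noise, the dependence of the PLS polynomial on the response has a precise worst-case value. It reduces the expected empirical risk by a factor of at most $k+1$, and up to a constant it is worth at most a doubling of the degree. Both limits are sharp. The best constant in Theorem \ref{t:double} remains unknown. We have also not shown that the additive term $n\sigma^2$ can be removed from the comparison in prediction. That is, we do not know whether $\mathcal E_k$ is always at least a constant times the prediction risk of the best fixed polynomial of degree $2k$.

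\section{Proofs}\label{s:proof}
In Sections \ref{ss:same} and \ref{ss:double} we allow unequal variances $\sigma_i^2$, as in Proposition \ref{p:var}. We put $\xi_i=w_i/v_i$ and $Z_i=\sqrt{\xi_i}$. The symbol $\E_i$ denotes integration over $\hat p_i$ alone.

\begin{lemma}\label{l:gauss}
There is a universal constant $C_0\ge1$ such that the following hold.
\begin{enumerate}
\item[(a)] $\E h(\xi_i)\ge\E h(g^2)$ for every concave nondecreasing $h:[0,\infty)\to\mathbb R$.
\item[(b)] $\E[\xi_i(1+\xi_i)^{-s}]\ge4^{-s}$ for $s=1,2$.
\item[(c)] On $[0,1/2]$, the density of $Z_i$ is at most $C_0\sigma_i^2/v_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu=|p_i|/\sigma_i$ and $a=(1+\mu^2)^{1/2}$, so that $Z_i$ has the law of $|\mu+g|/a$.

(a) We use the cut criterion of Karlin and Novikoff (1963). Assume $\mu>0$, and let $f,f_0$ be the densities of $\xi_i,g^2$. The ratio $f(x)/f_0(x)=ae^{-\mu^2(1+x)/2}\cosh(a\mu\sqrt x)$ is log-concave, because $\tanh(s)/s$ decreases. It is below $1$ near $0$ and near $\infty$. So $\{f>f_0\}$ is an interval $(x_1,x_2)$ with $0<x_1<x_2<\infty$. If $h_0$ is the affine function equal to $h$ at $x_1$ and $x_2$, then $(h-h_0)(f-f_0)\ge0$. Both laws have mean $1$, so integrating gives (a).

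(b) Apply Jensen's inequality under the probability $\xi_i\,d\Prob$, and use $\E\xi_i^2\le3$.

(c) Let $\varphi$ be the Gaussian density. As $\mu\ge a-1$, on $[0,1/2]$ the density of $Z_i$ is at most $2a\,\varphi((a/2-1)_+)\le C_0/a^2$.
\end{proof}

\subsection{Proof of Theorem \ref{t:same}}\label{ss:same}
We reduce the problem to subsets of $k+1$ eigenvalues. Foschi (2025) uses such subsets to describe the range of the PLS filter factors. Averaging over them is analogous to the decomposition of a current into paths by Lyons et al.\ (1999).

We may assume $R_k>0$. By \eqref{Rhat}, $\psi(\hat R_k)$ is concave and nondecreasing in each $\xi_i$. Applying Lemma \ref{l:gauss}(a) to one coordinate at a time, it suffices to treat the case $w_i=v_ig_i^2$.

Let $\bar Q$ attain $R_k$, and let $I=\{i:\bar Q(\lambda_i)\ne0\}$. Consider
\[
\mathcal T=\Big\{\tau\in[0,\infty)^I:\ \sum_{i\in I}\tau_i\frac{Q(\lambda_i)}{\bar Q(\lambda_i)}=Q(0)\ \text{ for all }Q\in\Pol_k\Big\}.
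\]
Taking $Q=\bar Q$ shows that $\sum_i\tau_i=1$ on $\mathcal T$. So $\mathcal T$ is a polytope, cut out of the orthant by $k+1$ equations, and each vertex has at most $k+1$ nonzero coordinates. The normal equations for $\bar Q$ say that $\sum_iv_i\bar Q(\lambda_i)Q(\lambda_i)=Q(0)R_k$ for all $Q\in\Pol_k$. Hence the vector $(v_i\bar Q(\lambda_i)^2/R_k)_{i\in I}$ lies in $\mathcal T$. Write it as a convex combination $\sum_\alpha\pi_\alpha\tau^\alpha$ of vertices.

For every $Q\in\Pol_{k,1}$, the Cauchy--Schwarz inequality gives
\[
\sum_iv_ig_i^2Q(\lambda_i)^2\ge R_k\sum_\alpha\pi_\alpha\sum_{i\in I}\tau_i^\alpha g_i^2\frac{Q(\lambda_i)^2}{\bar Q(\lambda_i)^2}
\ge R_k\sum_\alpha\pi_\alpha\Big(\sum_{i\in I}\frac{\tau_i^\alpha}{g_i^2}\Big)^{-1}.
\]
The right side does not depend on $Q$, so it is a lower bound for $\hat R_k$. By \eqref{levy}, each inverse has the law of $g^2/(\sum_i\sqrt{\tau_i^\alpha})^2$, and $(\sum_i\sqrt{\tau^\alpha_i})^2\le k+1$. Concavity and monotonicity of $\psi$ give the main inequality.

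The bound on the mean is the case $\psi(x)=x$. For the tail, put $W=(k+1)\hat R_k/R_k$. Then $\Prob(W<t)\le e^{1/2}\,\E e^{-W/(2t)}\le e^{1/2}(1+1/t)^{-1/2}\le\sqrt{et}$. \qed

\subsection{Proof of Theorem \ref{t:double}}\label{ss:double}
We assume \eqref{mono} and put $m=2k-K+1\ge1$. Theorem \ref{t:same} covers $k=0$, and there is nothing to prove if $R_K=0$. So let $k\ge1$, and suppose that there are more than $K$ distinct eigenvalues. Let $\theta_1<\dots<\theta_k$ be the roots of $\hat Q_k$, and set
\[
P=\frac{\hat Q_k}{\sqrt{\hat R_k}},\qquad\rho_i=w_iP(\lambda_i)^2,\qquad N(t)=\sum_{j=1}^k\min\Big(1,\frac t{\theta_j}\Big).
\]
Then $\sum_i\rho_i=1$. The function $N$ is a smoothed count of the roots below $t$. It is nondecreasing, and $N(t)/t$ is nonincreasing.

The first lemma isolates the role of a single weight. Part (a) reflects the fact that the sums in \eqref{bary} are affine in each weight; compare Foschi (2025, Corollary 3.4).

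\begin{lemma}\label{l:one}
For each $i$ there are numbers $0\le a_i\le a_i'$ and $N_i\ge0$, which depend only on the weights $w_j$ with $j\ne i$, such that
\begin{enumerate}
\item[(a)] $P(\lambda_i)^2=(w_i+a_i)^{-1}-(w_i+a_i')^{-1}$;
\item[(b)] $N_i\le N(\lambda_i)\le N_i+1$;
\item[(c)] $\sum_{i:\,N_i\le u}h_i\le u+2$ for all $u\ge0$, where $h_i=w_i/(w_i+a_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Equip $\Pol_k$ with the inner product $\langle f,q\rangle=\sum_iw_if(\lambda_i)q(\lambda_i)$. Let $\mathcal V=\{f\in\Pol_k:f(0)=0\}$. Then $P$ is a unit vector orthogonal to $\mathcal V$. On $\mathcal V$, consider also the form $[f,q]=\sum_iw_if(\lambda_i)q(\lambda_i)/\lambda_i$.

Let $e_j\in\mathcal V$ be a unit vector proportional to $x\hat Q_k(x)/(x-\theta_j)$. The polynomial $(1-\theta_j/x)e_j(x)$ is a multiple of $\hat Q_k$, so $\langle e_j,f\rangle=\theta_j[e_j,f]$ for all $f\in\mathcal V$. Thus the $e_j$ are eigenvectors of $[\cdot,\cdot]$ with distinct eigenvalues $1/\theta_j$. They form an orthonormal basis of $\mathcal V$.

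(a) Let $a_i$ be the minimum of $\sum_{j\ne i}w_jf(\lambda_j)^2$ over $f\in\Pol_k$ with $f(\lambda_i)=1$. Let $a_i'$ be the same minimum over $f\in\mathcal V$. Expanding $f$ in the orthonormal basis gives
\begin{equation}\label{chris}
\frac1{w_i+a_i}=P(\lambda_i)^2+\sum_je_j(\lambda_i)^2,\qquad\frac1{w_i+a_i'}=\sum_je_j(\lambda_i)^2 .
\end{equation}

(b) On the hyperplane $\{f\in\mathcal V:f(\lambda_i)=0\}$, neither form depends on $w_i$. Let $\zeta_1\ge\dots\ge\zeta_{k-1}$ be the eigenvalues of $[\cdot,\cdot]$ relative to $\langle\cdot,\cdot\rangle$ there, and put $N_i=\sum_j\min(1,\lambda_i\zeta_j)$. Cauchy's interlacing theorem gives $1/\theta_j\ge\zeta_j\ge1/\theta_{j+1}$, and (b) follows.

(c) For each $j$, the sum $\sum_{\lambda_i\le t}w_ie_j(\lambda_i)^2$ is at most $1$ and at most $t[e_j,e_j]=t/\theta_j$. By \eqref{chris}, $\sum_{\lambda_i\le t}h_i\le1+N(t)$. Take for $t$ the largest $\lambda_i$ with $N_i\le u$, if there is one, and use (b).
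\end{proof}

The second lemma is deterministic and supplies the repairing factor. Dividing a residual polynomial by its smallest root factor is a classical device for conjugate gradient (see Hanke, 1995). Here we remove many roots and put half of them back elsewhere.

\begin{lemma}\label{l:damp}
Let $b>0$ satisfy $P(b)\ne0$ and $N:=N(b)\ge8$. There is a polynomial $F$ of degree at most $k-N/8$ with $F(0)=1$, with $|F|\le1$ on $[0,b]$, and with
\[
|F(x)|\le(1+x/b)^{-N/10}\max\Big(1,\frac{|P(x)|}{|P(b)|}\Big)\qquad(x\ge b).
\]
\end{lemma}

\begin{proof}
By scaling, let $b=1$. Put $s_j=\min(1,1/\theta_j)$. These numbers are nonincreasing and sum to $N$. For $x\ge1$ we have $|1-s_jx|\le|1-x/\theta_j|/|1-1/\theta_j|$, as is seen separately for $\theta_j>1$ and $\theta_j<1$. Therefore
\begin{equation}\label{clip}
\prod_{j=1}^k|1-s_jx|\le\frac{|P(x)|}{|P(1)|}\qquad(x\ge1).
\end{equation}
Let $d$ be the smallest even integer with $s_1+\dots+s_d\ge N/4$. Then $N/4\le d\le k$, and $\sum_{j>d}s_j\ge3N/4-2\ge N/2$. Define
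\[
F(x)=(1-s_dx/2)^{d/2}\prod_{j>d}(1-s_jx).
\]
Its degree is $k-d/2\le k-N/8$.

Suppose that $0\le s_dx\le5/3$, which includes all $x\in[0,1]$. The first factor lies in $[0,1]$, and $|1-u|\le e^{-u/5}$ for $0\le u\le5/3$. So $|F(x)|\le e^{-Nx/10}\le(1+x)^{-N/10}$.

Suppose now that $s_dx>5/3$. For $u\ge5/3$ the function $(u-1)^2/(1+u)$ is increasing and at least $|1-u/2|$. Indeed it equals $1/6$ at $5/3$, and for $u\ge2$ the inequality reads $u^2-3u+4\ge0$. Hence, for every $j\le d$,
\[
|1-s_dx/2|^{1/2}\le|1-s_jx|\,(1+s_jx)^{-1/2}\le|1-s_jx|\,(1+x)^{-s_j/2}.
\]
The last step is Bernoulli's inequality. Multiplying over $j\le d$ and using \eqref{clip}, we get $|F(x)|\le(1+x)^{-N/8}|P(x)|/|P(1)|$.
\end{proof}

We now prove the theorem in five steps. Fix $\eta\in(0,1]$, and set
\[
\nu_i=N_i+m+1,\qquad\gamma_i=\frac{\eta m}{\nu_i^2}\le\frac14,\qquad D=\frac{2000\,m}{\sqrt\eta}.
\]
Call $i$ \emph{influential} if $a_i<v_i$. Neither this property nor $\nu_i$ depends on $\hat p_i$. Call $i$ \emph{weak} if it is influential and $Z_i<1/2$.

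\medskip\noindent\emph{Step 1: two averages.}
By Lemma \ref{l:one}(c), the sum $\sum_{\nu_i\le u}h_i$ is at most $u$. It vanishes for $u\le m$. So
\[
\sum_i\frac{h_i}{\nu_i^2}=\int_m^\infty\frac2{u^3}\sum_{\nu_i\le u}h_i\,du\le\frac2m .
\]
If $i$ is influential, then $h_i\ge\xi_i/(1+\xi_i)$, and $\E_ih_i\ge1/4$ by Lemma \ref{l:gauss}(b). Consequently
\begin{equation}\label{infl}
\E\sum_{i\text{ influential}}\nu_i^{-2}\le\frac8m .
\end{equation}
If $i$ is not influential, put $c_i=v_i(1/a_i-1/a_i')\le1$; otherwise put $c_i=0$. For non-influential $i$, Lemma \ref{l:one}(a) gives
\[
v_iP(\lambda_i)^2=\frac{c_i}{(1+w_i/a_i)(1+w_i/a_i')}\le c_i,\qquad\rho_i\ge\frac{c_i\,\xi_i}{(1+\xi_i)^2}.
\]
As $c_i$ does not depend on $\hat p_i$, Lemma \ref{l:gauss}(b) yields $c_i\le16\,\E_i\rho_i$. Hence
\begin{equation}\label{noninfl}
\E\sum_ic_i\le16 .
\end{equation}

\medskip\noindent\emph{Step 2: a good event.}
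Let $\mathcal G$ be the event that $Z_i\ge\gamma_iv_i/\sigma_i^2$ for every weak $i$. By Lemma \ref{l:gauss}(c) and \eqref{infl},
\begin{equation}\label{good}
\Prob(\mathcal G^c)\le C_0\,\E\sum_{i\text{ influential}}\gamma_i\le8C_0\eta .
\end{equation}
On $\mathcal G$, every weak $i$ satisfies $Z_i\ge\gamma_i$ and $\sigma_i^2/v_i\ge\gamma_i$. Note that $\sqrt{v_i}\,|P(\lambda_i)|=\sqrt{\rho_i}/Z_i$. This is at most $2$ if $Z_i\ge1/2$, at most $1$ if $i$ is not influential, and at most $1/\gamma_i$ if $i$ is weak. So on $\mathcal G$,
\begin{equation}\label{sup}
\sigma_i|P(\lambda_i)|\le1/\gamma_i\qquad\text{for all }i .
\end{equation}

\medskip\noindent\emph{Step 3: the repairing factor.}
We work on $\mathcal G$. Call $i$ \emph{critical} if it is weak, $N_i\ge D$ and $v_iP(\lambda_i)^2>\nu_i^{-2}$. If no index is critical, let $F=1$.

Otherwise, let $b=\lambda_{i_0}$ be the smallest eigenvalue with a critical index, and put $N=N(b)$. Then $N\ge N_{i_0}\ge D$ and $P(b)\ne0$. Take $F$ from Lemma \ref{l:damp}. Its degree is at most $k-m$. We claim that
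\begin{equation}\label{kill}
|F(\lambda_i)|\le\gamma_i\qquad\text{whenever }\lambda_i\ge b .
\end{equation}
Put $z=1+\lambda_i/b\ge2$. We have $N(\lambda_i)\le N\lambda_i/b$, $m+1\le N$ and $\eta\ge N^{-2}$. Therefore $\nu_i\le Nz$ and $\gamma_i\ge N^{-4}z^{-2}$. For $i=i_0$ we have $z=2$, so
\[
\sigma_{i_0}^2P(b)^2\ge\gamma_{i_0}\,v_{i_0}P(b)^2\ge\frac{\gamma_{i_0}}{\nu_{i_0}^2}\ge\frac1{16N^6}.
\]
By \eqref{mono}, $\sigma_{i_0}/\sigma_i\le z$. Together with \eqref{sup}, this gives $|P(\lambda_i)|/|P(b)|\le4N^3z/\gamma_i$. This bound exceeds $1$, so Lemma \ref{l:damp} gives
\[
|F(\lambda_i)|\le\frac{4N^3z^{1-N/10}}{\gamma_i}\le\gamma_i\cdot4N^{11}z^{5-N/10}\le\gamma_i ,
\]
because $z\ge2$ and $N\ge2000$. This proves \eqref{kill}.

In both cases, $PF\in\Pol_K$, $(PF)(0)=\hat R_k^{-1/2}$, and $|F(\lambda_i)|\le1$ for all $i$.

\medskip\noindent\emph{Step 4: a pointwise bound.}
Let $\gamma=\eta m/(4D^2)=\eta^2/(4000^2m)$. On $\mathcal G$, for every $i$,
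\begin{equation}\label{point}
\sqrt{v_i}\,|(PF)(\lambda_i)|\le2\sqrt{\rho_i}+\sqrt{c_i}+\frac{\one\{i\text{ influential}\}}{\nu_i}+\frac{\sqrt{\rho_i}}{Z_i}\one\{\gamma\le Z_i<\tfrac12\}.
\end{equation}
To see this, we distinguish five cases, which cover all indices.
\begin{itemize}
\item If $Z_i\ge1/2$, the first term suffices.
\item If $i$ is not influential, the second term suffices.
\item If $i$ is weak and $N_i<D$, then $\nu_i\le2D$ and $Z_i\ge\gamma_i\ge\gamma$. The fourth term suffices.
\item If $i$ is weak, $N_i\ge D$ and $i$ is not critical, the third term suffices.
\item If $i$ is critical, then $\lambda_i\ge b$. By \eqref{kill}, the left side is at most $\gamma_i\sqrt{\rho_i}/Z_i\le\sqrt{\rho_i}$.
\end{itemize}

\medskip\noindent\emph{Step 5: averaging.}
Define the non-random polynomial $\bar P=\E[PF\,\one_{\mathcal G}]\in\Pol_K$. The coefficients are integrable, by \eqref{point} and interpolation at $K+1$ distinct eigenvalues. By the Cauchy--Schwarz inequality and Lemma \ref{l:gauss}(c),
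\[
\Big(\E\Big[\frac{\sqrt{\rho_i}}{Z_i}\one\{\gamma\le Z_i<\tfrac12\}\Big]\Big)^2\le\E\rho_i\int_\gamma^{1/2}\frac{C_0\,dz}{z^2}\le\frac{C_0}\gamma\,\E\rho_i .
\]
Take expectations in \eqref{point}, and then the Euclidean norm in $i$. Using $\sum_i\rho_i=1$, \eqref{noninfl} and \eqref{infl}, we find
\[
\Big(\sum_iv_i\bar P(\lambda_i)^2\Big)^{1/2}\le2+4+\sqrt8+\sqrt{C_0/\gamma}\le\frac{C_1\sqrt m}\eta ,
\]
with $C_1$ universal. By the definition of $R_K$, the left side is at least
\[
\sqrt{R_K}\,\bar P(0)=\sqrt{R_K}\;\E\big[\hat R_k^{-1/2}\one_{\mathcal G}\big].
\]
Markov's inequality and \eqref{good} now give
\[
\Prob(\hat R_k<tR_K/m)\le8C_0\eta+C_1\sqrt t/\eta .
\]
For $t\le1$, the choice $\eta=t^{1/4}$ proves the tail bound with $C=8C_0+C_1$. For $t>1$ it is trivial. Taking $t=(2C)^{-4}$ gives the bound on the mean, with $c=(2C)^{-4}/2$. \qed

\subsection{Proof of Theorem \ref{t:sharp}}\label{ss:sharp}
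Every positive spectrum is realized by a diagonal design. We build one by adding pairs of large, close eigenvalues. It is known that such clusters can absorb extra roots of the residual polynomial (Carson et al., 2024). We tune each pair so that it costs PLS one root, while a competitor of higher degree needs two.

Suppose that we have $n$ distinct eigenvalues with product $\Pi$. Add the pair $M$, $M(1+\delta)$, where $M\to\infty$ and $\delta\to0$. By the definition of $l_i$, the old coefficients converge to their previous values. The two new ones satisfy
\begin{equation}\label{pair}
|l|=(1+o(1))\,\frac{\Pi}{\delta M^n}.
\end{equation}
Put $m=2k-K+1$.

\medskip\noindent\emph{Step 1: the core.}
If $m$ is odd, start from the spectrum $\{1\}$. If $m$ is even, start from $\{1,1+\delta_0\}$ with $\delta_0$ small; the moduli of its two coefficients have ratio $1+\delta_0$. Let $\ell$ be the coefficient of the eigenvalue $1$. Add pairs one after another, each with $\delta=\Pi/(\ell M^n)$ and $M$ large. By \eqref{pair}, we obtain $m$ eigenvalues for which all the ratios $|l_i|/\ell$ are as close to $1$ as we wish. With $\beta^*=0$, Proposition \ref{p:last} shows that
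\[
\frac{R_{m-1}}{\E\hat R_{m-1}}=\frac{(\sum_i|l_i|)^2}{\sum_il_i^2}
\]
is as close to $m$ as we wish.

\medskip\noindent\emph{Step 2: further pairs.}
Consider a model with $n$ distinct eigenvalues, and let $0\le j\le n-1$. Add a pair with no signal and with $\delta=M^{-j-1/2}$. We mark the quantities of the new model with a prime.

By \eqref{pair}, the new coefficients are $O(M^{j+1/2-n})$ and tend to $0$. Proposition \ref{p:last} gives $R'_{n+1}\to R_{n-1}$.

For PLS, use the trial polynomial $(1-x/M)\hat Q_j(x)$, with $\hat Q_j$ computed in the old model. At the old eigenvalues it is no larger than $\hat Q_j$ in modulus, and it vanishes at $M$. By \eqref{bary}, its modulus at $M(1+\delta)$ is at most $\delta(2M/\lambda_n)^j=O(M^{-1/2})$, uniformly in the noise. Thus $\E\hat R'_{j+1}\le\E\hat R_j+O(1/M)$.

So we can raise the number of components by one and the degree of the competitor by two, with an arbitrarily small loss in both quantities. Start from the core, where both are equal to $m-1$, and do this $K-k$ times. We arrive at $k$ components and degree $K$, with $n=K+1$. Also $\E\hat R_k>0$, since there are more than $k$ distinct eigenvalues. This proves (i).

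\medskip\noindent\emph{Step 3: prediction.}
Now $m\ge2$. Fix a small $\ell>0$. Start from $\{1\}$ if $m$ is odd. If $m$ is even, start from $\{1,1+1/\ell\}$, whose second coefficient is $-\ell$. Adding pairs as in Step 1, we obtain $m$ eigenvalues such that $|l_i|/\ell$ is arbitrarily close to $1$ for the $m-1$ eigenvalues other than $1$. Put a very large signal on the eigenvalue $1$, and none elsewhere.

By Proposition \ref{p:last} and \eqref{levy}, up to factors arbitrarily close to $1$,
\[
\E\hat R_{m-1}\le\frac{\sigma^2}{(m-1)^2\ell^2},\qquad R_{m-1}\ge\frac{\sigma^2}{(m-1)\ell^2}.
\]
Step 2 transfers these bounds to $\E\hat R_k$ and $R_K$. For any fit, the prediction error differs from the residual by $\varepsilon$. So $\sqrt{\mathcal E_k}\le(\E\hat R_k)^{1/2}+\sigma\sqrt n$, while the root prediction risk of any fixed $Q\in\Pol_{K,1}$ is at least $\sqrt{R_K}-\sigma\sqrt n$. Here $n=K+1$ is fixed, so taking $\ell$ small proves (ii). \qed

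\subsection{Proof of Proposition \ref{p:var}}
The two positive statements were proved in Sections \ref{ss:same} and \ref{ss:double}. For the last one, start from the core of Section \ref{ss:sharp} with $m=k+1$.

Given $n\ge k+1$ distinct eigenvalues, add a single eigenvalue $M$, with no signal and with variance $M^{-2k-1}$. Using the old $\hat Q_k$ as a trial polynomial, \eqref{bary} gives $\E\hat R_k'\le\E\hat R_k+O(1/M)$. The new Lagrange coefficient is $O(M^{-n})$, so it contributes $O(M^{2k+1-2n})=o(1)$ to $1/R'_n$. Hence $R_n'\to R_{n-1}$. Repeating this $K-k$ times gives the claim. \qed

\subsection{Proof of Corollaries \ref{c:stop} and \ref{c:pred}}
For $k=\bar k(\delta\tau)$, Markov's inequality gives $\Prob(\hat R_k>\tau)\le\delta$. This is the upper bound of Corollary \ref{c:stop}. For the lower bound, let $k\ge0$ be the largest integer with $2k<\bar k((C/\delta)^4\tau)$. If there is none, the bound is trivial. Otherwise $\tau<(\delta/C)^4R_{2k}$, and Theorem \ref{t:double} gives $\Prob(\hat R_k\le\tau)\le\delta$. Outside this event, $\hat k(\tau)\ge k+1$, as required.

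For Corollary \ref{c:pred}, the identity $Y-X\hat\beta_k=(X\beta^*-X\hat\beta_k)+\varepsilon$ gives
\[
\E\hat R_k\le2\mathcal E_k+2n\sigma^2,\qquad\mathcal E_k\le2\E\hat R_k+2n\sigma^2 .
\]
The first statement follows from Theorem \ref{t:double}.

Assume now that $|p_i|\ge\sigma$ for all $i$. Then $R_k\le2B_k$, which gives the upper bound. The $i$th coordinate of $X\hat\beta_k-X\beta^*$ is $\tilde\varepsilon_i-\hat Q_k(\lambda_i)\hat p_i$, where $\tilde\varepsilon_i=\hat p_i-p_i$. At $x=\lambda_i$, the terms with $i\in J$ vanish from the numerator of \eqref{bary}. So the sign of $\hat Q_k(\lambda_i)$ does not depend on $\hat p_i$. This is also true if there are at most $k$ distinct eigenvalues, since then $\hat Q_k(\lambda_i)=0$.

Given the other coordinates, $\hat Q_k(\lambda_i)\hat p_i$ therefore keeps one sign on $\{|\tilde\varepsilon_i|<\sigma\}$. On one half of this interval, the error is at least $|\tilde\varepsilon_i|$ in modulus. Hence
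\[
\mathcal E_k\ge n\sigma^2\int_0^1x^2\varphi(x)\,dx\ge\frac{n\sigma^2}{11}.
\]
Finally, $cB_{2k}+n\sigma^2\le\E\hat R_k+n\sigma^2\le2\mathcal E_k+3n\sigma^2\le35\,\mathcal E_k$. \qed

\end{document}
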